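\documentclass[oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NC}{\textsf{NC}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{On the parallel equivalence of co-NP refutations of a matrix being a P-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A square matrix is called a P-matrix when its principal minors are all positive. This property can be refuted by a non-positive principal minor, by a sign-reversing vector, or by a failure of the unique sink condition that is not caused by degeneracy alone. Gordon and Shu showed that these witnesses can be converted into one another in polynomial time. For an $n\times n$ matrix, their conversions use up to $n$ successive rounds and on the order of $n^2$ determinants. We show that, for rational input, every one of the conversions can be carried out in deterministic \NC. We also give a separate, sequential algorithm which performs each conversion with $O(n^\omega)$ arithmetic operations on numbers of polynomial size, for any admissible matrix multiplication exponent $\omega>2$.
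\end{abstract}

A matrix $M\in\R^{n\times n}$ is a P-matrix if each of its principal minors is positive. Recognizing such matrices is \textsf{co-NP} complete \cite{coxson}. Much of the interest in them comes from the linear complementarity problem
\begin{equation}\tag{$\mathrm{LCP}(M,q)$}
\text{find } w,z\in\R^n \quad\text{with}\quad w-Mz=q,\qquad w,z\ge 0,\qquad w\cdot z=0,
\end{equation}
which has exactly one solution for every $q$ precisely when $M$ is a P-matrix \cite{stw}. An algorithm for this problem is usually allowed to answer with a proof that $M$ is not a P-matrix, and three kinds of proof are in use:
\begin{enumerate}
\item a principal minor that is not positive;
\item a nonzero vector $x$ with $x_i(Mx)_i\le 0$ for every $i$ \cite{fp,gn};
\item evidence that $M$ and some $q$ fail to induce a unique sink orientation of the hypercube \cite{sw,szw}.
\end{enumerate}
We call these (PV1), (PV2) and (PV3). Section~\ref{sec:witnesses} defines them precisely, including a clause on degenerate $q$ without which the third would not be a proof.

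Fearnley, Gordon, Mehta and Savani \cite{ueopl} asked whether one kind of witness can be mapped efficiently to another, and Gordon and Shu \cite{gs} gave polynomial time conversions. Borzechowski and Weber \cite{bw} later studied the third witness for degenerate instances and for oriented matroids. We know of no published improvement on the cost of the conversions in \cite{gs}. These may discard only one index per round, they evaluate $O(n^2)$ determinants ($O(n^5)$ operations by Gaussian elimination), and one of them approximates an eigenvector. They leave open whether locating the bad minor is an inherently sequential task. We show that it is not.

\begin{theorem}\label{thm:main}
Given $M\in\Q^{n\times n}$ and a rational witness of any one of the types \textup{(PV1)}, \textup{(PV2)}, \textup{(PV3)}, witnesses of the other two types can be computed
\begin{enumerate}[label=\textup{(\alph*)}]
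\item in deterministic \NC;
\item deterministically, with $O(n^\omega)$ arithmetic operations and comparisons on rationals whose size is polynomial in that of the input.
\end{enumerate}
The \textup{(PV3)} witness produced is either a singular complementary matrix, or a vector $q$ together with two adjacent vertices of the hypercube that are both strict sinks.
\end{theorem}

The two bounds come from different algorithms. The power of the logarithm in (a) is large, and we have not tried to reduce it.

The difficult direction is from a sign-reversing vector to a minor, in parallel. We view the vector as a positive point of a subspace whose dimension is at least half the number of coordinates. In one round we move it to the boundary of the orthant so that an inverse polylogarithmic fraction of its coordinates vanish. Each zero decides whether one index belongs to the minor. It costs at most one dimension and removes two coordinates, so the hypothesis on the dimension survives and the round can be repeated.

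The closest parallel result that we know is the algorithm of Karger and Koller \cite{kk}, which turns a solution of a linear system into an almost basic approximate solution. We need exact zeros in an exact solution, because a principal minor can be exponentially small. Our round is in the spirit of partial coloring \cite{lm}. It uses a weak form of restricted invertibility \cite{bt} and a standard method for derandomizing sums \cite{nisan,kk,mrs,siv}, and we prove the versions we need. For (b), we adapt Poulson's elimination sampler for determinantal point processes \cite{poulson} to a signed measure.

Section~\ref{sec:prelim} contains the definitions and two standard tools. Section~\ref{sec:vectors} relates minors to sign-reversing vectors, using a lemma that is proved in Section~\ref{sec:zeros}. Section~\ref{sec:sinks} treats sinks and completes the proof of Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

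\subsection{Definitions and notation}

We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector, $\one$ for the all-ones vector, and $\alpha\oplus\beta$ for symmetric difference. An unmarked norm is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order.

\begin{definition}[Submatrices]
The submatrix of $M$ on rows $\alpha$ and columns $\beta$ is $M_{\alpha\beta}$, with $\bullet$ standing for all indices. We put $M|_\alpha=M_{\alpha\alpha}$ and $\det M|_\emptyset=1$. The diagonal matrix with ones on $\alpha$ and zeros elsewhere is $\Pi_\alpha$.
\end{definition}

\begin{definition}[Complementary matrices and sinks]
Column $j$ of $\CC(\alpha)$ is $-M_{\bullet j}$ for $j\in\alpha$ and $e_j$ for $j\notin\alpha$. Thus
\begin{equation}\label{eq:detC}
\det\CC(\alpha)=(-1)^{|\alpha|}\det M|_\alpha .
\end{equation}
The vertex $\alpha$ of the hypercube $2^{[n]}$ is a \emph{strict sink} for $q$ if $\CC(\alpha)$ is invertible and $\CC(\alpha)^{-1}q>0$.
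\end{definition}

\begin{definition}[Cost]
A search problem is in \NC{} if it is solved by uniform Boolean circuits of polynomial size and polylogarithmic depth, measured in the bit length of the input. We fix any $\omega>2$ such that a recursive bilinear algorithm over $\Q$ multiplies $n\times n$ matrices with $O(n^\omega)$ operations. For example, $\omega=2.38$ is admissible \cite{cw}.
\end{definition}

Determinants, inverses, ranks, and bases of kernels and images of rational matrices are computable in \NC{} \cite{berk,bgh,mul}, and have polynomial bit size \cite{schrijver}. The same therefore holds for the orthogonal projector onto a rational subspace. Subspaces are always given by rational spanning matrices.

\subsection{The three witnesses}\label{sec:witnesses}

\begin{enumerate}[label=(PV\arabic*),leftmargin=*]
\item \emph{Non-positive minor.} A set $\alpha\subseteq[n]$ with $\det M|_\alpha\le0$.
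\item \emph{Sign-reversing vector.} A nonzero $x$ with $x_i(Mx)_i\le0$ for every $i\in[n]$.
\item \emph{Failure of the unique sink condition.} Either a set $\alpha$ with $\CC(\alpha)$ singular, or a triple $(q,\alpha,\beta)$ for which $u=\CC(\alpha)^{-1}q$ and $v=\CC(\beta)^{-1}q$ are defined and satisfy
\[
u_iv_i\ge0\ \text{ for all } i\in\alpha\oplus\beta,\qquad (u_i,v_i)\ne(0,0)\ \text{ for some } i\in\alpha\oplus\beta .
\]
\end{enumerate}

In \cite{gs}, the triple is required to satisfy $\alpha\neq\beta$ and $u_i>0\Leftrightarrow v_i>0$ on $\alpha\oplus\beta$, which implies our first condition. The second condition is then automatic for nondegenerate $q$. Some such condition is necessary, since otherwise $q=0$ would refute every matrix. Our two conditions say exactly that the partial Szab\'o--Welzl condition of \cite{bw} fails. The triples that we output have $u,v>0$, so they are witnesses under all of these conventions.

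\subsection{Elimination with adjustable pivots}

Consider Gaussian elimination without exchanges on $K\in\Q^{n\times n}$. On reaching the $i$th pivot we inspect its sign. We then either stop, or subtract a number $c_i\in\{0,1\}$ from it so that it is nonzero, and continue. The product of the first $i$ adjusted pivots is the $i$th leading principal minor of $K-\diag(c)$.

\begin{lemma}\label{lem:elim}
The choices made by this process can be computed with $O(n^\omega)$ operations on numbers of polynomial size. In particular, the first non-positive leading principal minor of $K$, if there is one, can be located at this cost.
\end{lemma}

\begin{proof}
Split $K$ into four blocks of about half the order and run the process on $K_{11}$. If it does not stop, the adjusted block $K'_{11}$ has nonzero leading minors, so block recursion inverts it with $O(n^\omega)$ operations \cite{strassen}. The rest of the process is the process on $K_{22}-K_{21}(K_{11}')^{-1}K_{12}$. The cost satisfies $T(n)\le 2T(\lceil n/2\rceil)+O(n^\omega)$, and so is $O(n^\omega)$.

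The entries of all Schur complements and inverses that occur are quotients of minors of matrices $K-\Pi_\alpha$. The other matrices are products of boundedly many blocks of these, and fast multiplication has intermediate values of polynomial size. For the last claim, take $c=0$ and stop at the first non-positive pivot.
\end{proof}

Any invertible $A$ can be inverted at the same cost, by writing $A^{-1}=(A^TA)^{-1}A^T$.

\subsection{Small sample spaces}

If $a,b$ are independent and uniform in a finite field of characteristic two, the values $at+b$ at distinct points $t$ are uniform and pairwise independent. When the field has polynomial size, all pairs $(a,b)$ can be tried in parallel \cite{luby}. We also need tail bounds, which we get from a special case of the technique of fooling finite automata \cite{nisan,kk,mrs,siv}; see \cite{gh} for recent work.

\begin{lemma}\label{lem:sample}
Let $m\ge5$ and $r\le m$, and let $p\in[1/m,1/2]$ be a power of two. Let $\xi\in\{0,1\}^r$ have independent coordinates of mean $p$. Given $m$ in unary, $p$, and at most $m^3$ vectors $w\in\Q^r$ with $\|w\|_\infty\le2$, we can list in \NC{} a multiset $\Omega\subseteq\{0,1\}^r$ with the following property. For $\xi'$ uniform in $\Omega$ and each given $w$, the variables $\ip w\xi$ and $\ip w{\xi'}$ can be coupled to differ by at most $1/m$, except with probability $m^{-4}$.
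\end{lemma}

\begin{proof}
Round the entries of each $w$ to the nearest multiple of $m^{-2}$. This changes any sum by at most $1/(2m)$, so it suffices to match the laws of the rounded sums within total variation distance $m^{-4}$. A rounded sum over any block of coordinates takes at most $5m^3$ values.

Let $L$ be the least power of two with $L\ge m^{24}$. Arrange the coordinates at the leaves of a balanced binary tree. At each node we build a list of $L$ assignments to the coordinates below it. A leaf has $pL$ ones and $(1-p)L$ zeros, and has no error. At an inner node, form the $L^2$ concatenations of the two children's lists. For each $w$, the error of this long list is at most the sum of the children's errors.

Now draw $L$ members of the long list, uniformly and pairwise independently. The frequency of any value of any sum is unbiased and has standard deviation at most $L^{-1/2}$. The expected additional error, summed over all $w$, is thus at most $m^3\cdot5m^3\cdot m^{-12}\le m^{-5}$. We compute this additional error for each of the $L^4$ seeds and keep the best seed. The tree has fewer than $m$ inner nodes and $O(\log m)$ levels.
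\end{proof}

\section{Non-positive minors and sign-reversing vectors}\label{sec:vectors}

\subsection{From minors to vectors}

A Schur complement can take the place of the eigenvector used in \cite{gs}.

\begin{theorem}\label{thm:12}
A \textup{(PV1)} witness can be turned into a \textup{(PV2)} witness within either bound of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Renumber the indices so that the given set comes first, and find the least $k$ with $\det M|_{[k]}\le0$. We can use Lemma~\ref{lem:elim}, or compute all leading minors in parallel. With $\beta=[k-1]$ and $\gamma=[k]$ we have
\begin{equation}\label{eq:edge}
\det M|_\beta>0\ge\det M|_\gamma .
\end{equation}
Put $x_\beta=-(M|_\beta)^{-1}M_{\beta k}$, $x_k=1$, and $x_i=0$ for $i>k$. Then $(Mx)_\beta=0$ and $(Mx)_k=\det M|_\gamma/\det M|_\beta\le0$, so $x$ is sign-reversing.
\end{proof}

\subsection{From vectors to minors in matrix multiplication time}

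\begin{theorem}\label{thm:21seq}
A rational \textup{(PV2)} witness can be turned into a \textup{(PV1)} witness with $O(n^\omega)$ operations on numbers of polynomial size.
\end{theorem}

\begin{proof}
After restricting $M$ to the support of $x$, we may assume that $x$ has no zero entry. Let $d_i=-(Mx)_i/x_i\ge0$ and $D=\diag(d)$, so that $(M+D)x=0$. Order the indices so that those with $d_i=0$ come first, and find the least $k$ with $\det(M+D)|_{[k]}\le0$. If $d_k=0$, then $D|_{[k]}=0$ and we return $[k]$.

Otherwise restrict $M$ and $D$ to $[k]$, reset $d_k$ to zero, and put $N=M+D$. The reset lowers the determinant by the old value of $d_k$ times the preceding leading minor. Both are positive, so $\det N<0$. Compute $K=DN^{-1}$. For $\beta\subseteq[k]$, row $i$ of $(K-\Pi_\beta)N=D-\Pi_\beta N$ is $-M_{i\bullet}$ if $i\in\beta$, and is $d_ie_i^T$ otherwise. Therefore
\begin{equation}\label{eq:kernel}
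(-1)^{|\beta|}\det(K-\Pi_\beta)\,\det N=\det M|_\beta\prod_{i\in[k]\setminus\beta}d_i .
\end{equation}

Apply Lemma~\ref{lem:elim} to $K$ with the following rule. A positive pivot is left alone. From any other pivot we subtract $1$, and we put its index in $\beta$. The adjusted pivots are negative on $\beta$ and positive elsewhere, so the left side of \eqref{eq:kernel} is negative. Since $d\ge0$, we get $\det M|_\beta<0$.
\end{proof}

\subsection{From vectors to minors in parallel}

Each choice in the last proof depends on all the earlier ones. The next lemma will let us make many choices together. Its proof is in Section~\ref{sec:zeros}.

\begin{lemma}\label{lem:zeros}
There is an absolute constant $m_0$ for which the following problem is in \NC. The input is a subspace $V\subseteq\R^m$ with $m\ge m_0$ and $\dim V\ge m/2$, and a rational $s\in V$ with $s>0$. The output is a nonzero rational $v\in V$ with $v\ge0$ that has at least $m/\lceil\log_2m\rceil^{26}$ zero coordinates.
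\end{lemma}

We will use this lemma a polylogarithmic number of times in succession. Each use may enlarge the numbers polynomially, so between uses we shorten them. The method is the rounding to a nearby face that is familiar from linear programming \cite{schrijver}.

\begin{lemma}\label{lem:round}
Let $V\subseteq\R^m$ be given by a matrix of bit size $b$. From a nonzero rational $v\in V$ with $v\ge0$, we can compute in \NC{} a nonzero $v'\in V$ with $v'\ge0$ and $\supp v'\subseteq\supp v$, whose bit size is bounded by a fixed polynomial in $b$ alone.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projector onto $V$. For $Z\subseteq[m]$, let $\pi_Z$ be the orthogonal projector onto $\{y\in V:y_Z=0\}$. If $Z'\subseteq Z$ indexes a basis of the columns of $P_{\bullet Z}$, then
\[
y-\pi_Zy=P_{\bullet Z'}(P|_{Z'})^{-1}y_{Z'}\qquad(y\in V).
\]
All these matrices have bit size polynomial in $b$, uniformly in $Z$. Hence there is an explicit integer $\Gamma=2^{b^{O(1)}}\ge m$ with $\|y-\pi_Zy\|_\infty\le\Gamma\|y_Z\|_\infty$ for all $Z$ and all $y\in V$.

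Put $\varepsilon=1/(4\Gamma)$ and scale $v$ so that $\|v\|_\infty=1$. One of the $m+1$ intervals $[\varepsilon^{k+1},\varepsilon^k)$, $0\le k\le m$, contains no coordinate of $v$. Fix such a $k$ and let $Z=\{j:v_j<\varepsilon^{k+1}\}$. Obtain $\tilde v$ by rounding the entries of $v$ to multiples of $\varepsilon^{k+1}$, and return $v'=\pi_Z\tilde v$. This vector has the required size and vanishes on $Z$. Moreover,
\[
\|v'-v\|_\infty\le\|\pi_Z(\tilde v-v)\|+\|\pi_Zv-v\|_\infty\le(\sqrt m+\Gamma)\,\varepsilon^{k+1}<\varepsilon^k .
\]
So $v'$ is positive outside $Z$. The largest coordinate of $v$ lies outside $Z$, and hence $v'\neq0$.
\end{proof}

It is convenient to treat $x$ and $Mx$ symmetrically.

\begin{definition}[Row selections]
A \emph{row selection} of $A,B\in\Q^{n\times n}$ is a matrix $N$ with $N_{i\bullet}\in\{A_{i\bullet},B_{i\bullet}\}$ for every $i$.
\end{definition}

\begin{theorem}\label{thm:21par}
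Given $A,B\in\Q^{n\times n}$ and a nonzero $x\in\Q^n$ with $(Ax)_i(Bx)_i\le0$ for all $i$, we can find in \NC{} two row selections $N,N'$, possibly equal, with $\det N\cdot\det N'\le0$. In particular, a rational \textup{(PV2)} witness can be turned into a \textup{(PV1)} witness in \NC.
\end{theorem}

\begin{proof}
Let $\tau_i$ be the sign of $(Ax)_i$ for the input vector $x$. We keep a set $F$ of undecided indices, initially $[n]$, and a chosen row $N_{i\bullet}$ for each $i\notin F$. A \emph{completion} is a row selection that agrees with these choices. The current state determines
\[
X=\{y\in\R^n:N_{i\bullet}y=0\text{ for all }i\notin F\},\qquad
\phi(y)=\bigl(\tau_i(Ay)_i,\,-\tau_i(By)_i\bigr)_{i\in F}\in\R^{2|F|}.
\]
The algorithm repeats the following round.
\begin{enumerate}
\item For each $i\in F$ with $(Ax)_i(Bx)_i=0$, choose one of the two rows that annihilates $x$, and remove $i$ from $F$.
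\item If $\phi$ is not injective on $X$, return any completion as both $N$ and $N'$.
\item If $2|F|<m_0$, return the completions of least and of greatest determinant.
\item Apply Lemma~\ref{lem:zeros} to $V=\phi(X)$ and $s=\phi(x)$. Apply Lemma~\ref{lem:round} to the result, obtaining $v'$. Replace $x$ by the preimage of $v'$ in $X$.
\end{enumerate}

After step 1 we always have $0\ne x\in X$, with every coordinate of $\phi(x)$ positive. In step 2, a nonzero vector of $X\cap\ker\phi$ is annihilated by every completion, so the output is correct. This covers the case $F=\emptyset$.

In step 3, for each $i\in F$ some convex combination of $A_{i\bullet}$ and $B_{i\bullet}$ annihilates $x$. These combinations and the chosen rows form a singular matrix. By multilinearity, its determinant is a convex combination of the determinants of the completions. The least of those is therefore at most $0$, and the greatest is at least $0$. There are only constantly many to compute.

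In step 4 we have $\dim V=\dim X\ge|F|$, so Lemma~\ref{lem:zeros} applies with $m=2|F|$. An index accounts for at most two zeros of $v'$, so the next round decides at least $|F|/\lceil\log_2 2n\rceil^{26}$ indices. There are thus $O(\log^{27}n)$ rounds.

In every round we compute $V$ afresh from $A$, $B$ and the choices made. Its description has size bounded by a fixed polynomial in the size of the original input. By Lemma~\ref{lem:round}, the same is true of $v'$, and hence of the new $x$. Each round therefore has polynomial size and polylogarithmic depth in terms of the original input.

Finally take $A=I$ and $B=M$. The row selection that uses the rows of $M$ on $\alpha$ has determinant $\det M|_\alpha$, so one of the two outputs gives a non-positive principal minor.
\end{proof}

\section{Positive vectors and vectors with many zeros}\label{sec:zeros}

Throughout this section $\ell=\lceil\log_2m\rceil$, and $m$ exceeds a sufficiently large absolute constant $m_0$. We also set
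\[
\eta=\ell^{-5},\qquad \delta=\ell^{-6}.
\]

\subsection{From small rows to a well-conditioned submatrix}

Even if the off-diagonal part of every row of a matrix is short, the off-diagonal part of the matrix can have large operator norm. We first show how to remove the small eigenvalues that this may cause.

\begin{lemma}\label{lem:invert}
Let $r\le m$, and let $G\in\Q^{r\times r}$ be symmetric with $0\preceq G\preceq I$. Suppose that $G_{ii}\ge2/5$ and $\sum_{j\ne i}G_{ij}^2\le\eta^2$ for every $i$. Given $G$, and $m$ in unary, we can find in \NC{} a set $R'\subseteq[r]$ with $|R'|\ge r/2$ and $G|_{R'}\succeq2^{-14}\ell^{-3}I$.
\end{lemma}

\begin{proof}
Let $\Lambda=2^{12}\ell$, and let $\theta$ be the power of two in $(1/(16\ell),1/(8\ell)]$. For $S\subseteq[r]$ define
\[
T_S=\bigl(I+\Lambda(G^2+\Pi_S)\bigr)^{-1},
\]
so that $0\preceq T_S\preceq I$. The formula for regularized least squares gives
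\begin{equation}\label{eq:ridge}
y^TT_Sy=\min_{c,d\in\R^r}\Bigl(\|y-Gc-\Pi_Sd\|^2+\frac{\|c\|^2+\|d\|^2}{\Lambda}\Bigr).
\end{equation}

Let $S$ contain each index with probability $\theta$, pairwise independently. We claim that $\E\,T_S\preceq I/16$. Write $\Delta$ for the diagonal part of $G$ and put $H=I-G\Delta^{-1}$. Each column of $H$ has norm at most $5\eta/2$. Given $y$, put
\[
d=\Pi_Sy/\theta,\qquad w=y-d,\qquad c=\Delta^{-1}w .
\]
Then $y-Gc-\Pi_Sd=Hw$. The coordinates of $w$ are uncorrelated, with $\E w_i=0$ and $\E w_i^2\le y_i^2/\theta$. Also $\E\|d\|^2=\|y\|^2/\theta$. So \eqref{eq:ridge} yields
\[
\E\,y^TT_Sy\le\frac1\theta\Bigl(\frac{25}4\eta^2+\frac{25/4+1}{\Lambda}\Bigr)\|y\|^2
\le\Bigl(100\,\ell^{-9}+\frac{116}{4096}\Bigr)\|y\|^2\le\frac{\|y\|^2}{16},
\]
which is the claim.

Since $T_S^2\preceq T_S$, every matrix $Y$ satisfies $\E\|T_SY\|_F^2\le\|Y\|_F^2/16$. By two applications of Markov's inequality, some seed gives both
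\[
\|T_SY\|_F^2\le\|Y\|_F^2/4\qquad\text{and}\qquad|S|\le4\theta r\le r/(2\ell).
\]
Start with $Y_0=I$. For $k=1,\dots,\ell$, find such a set $S_k$ for $Y_{k-1}$ by trying all seeds, and put $Y_k=T_{S_k}Y_{k-1}$. Each factor is computed directly from $G$, so all numbers have polynomial size. We end with $\|Y_\ell\|_F^2\le r4^{-\ell}\le1/4$. Let $R'$ be the complement of $S_1\cup\dots\cup S_\ell$. Then $|R'|\ge r/2$.

Suppose that $y$ is supported on $R'$. For each $k$ we have $(I-T_{S_k})^2\preceq I-T_{S_k}\preceq\Lambda(G^2+\Pi_{S_k})$. As $G^2\preceq G$ and $\Pi_{S_k}y=0$, this gives $\|(I-T_{S_k})y\|^2\le\Lambda\,y^TGy$. The telescoping identity
\[
I-Y_\ell=\sum_{k=1}^\ell T_{S_\ell}\cdots T_{S_{k+1}}(I-T_{S_k})
\]
now shows that $\|y\|/2\le\|(I-Y_\ell)y\|\le\ell\sqrt{\Lambda\,y^TGy}$. Hence $y^TGy\ge2^{-14}\ell^{-3}\|y\|^2$.
\end{proof}

\subsection{From a positive vector to many zeros}

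After scaling, the given positive vector is $\one$. Let $P$ be the projector onto $V$. We can send coordinate $i$ to zero by subtracting $Pe_i/P_{ii}$, and we would like to do so for many $i$ at once, using random choices to make the side effects cancel. The obstacle is a second coordinate that moves almost in step with $i$, since an arbitrarily small side effect could then make it negative. Because $\dim V\ge m/2$, many indices have at most one such companion. A small preliminary move will put that companion on the safe side.

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
Divide coordinate $j$ by $s_j$, so that $\one\in V$; the scaling is undone at the end. Let $P$ be the orthogonal projector onto $V$. Its rows have norm at most $1$, and
\begin{equation}\label{eq:offdiag}
\sum_{j\ne i}P_{ij}^2=P_{ii}-P_{ii}^2\le1/4 .
\end{equation}

\medskip\noindent\emph{Step 1: twins.}
Call distinct indices $i,j$ \emph{twins} if $P_{ij}>9/25$. As $2(9/25)^2>1/4$, an index $i$ has at most one twin, which we denote by $i^*$.

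Since $\tr P\ge m/2$ and $P_{ii}\le1$, at least $m/6$ indices have $P_{ii}\ge2/5$. In each pair of twins, mark the member with the smaller diagonal entry, breaking ties by index. Let $J_0$ be the set of unmarked indices with $P_{ii}\ge2/5$. A marked index with $P_{ii}\ge 2/5$ has its twin in $J_0$, so $|J_0|\ge m/12$. For $i\in J_0$, \eqref{eq:offdiag} and the definition of twins give
\begin{equation}\label{eq:ratio}
-5/4\le P_{ji}/P_{ii}\le9/10\qquad\text{if $j$ is neither $i$ nor a twin of $i$.}
\end{equation}

If $i\in J_0$ has no twin, put $a_i=0$. Otherwise put
\[
a_i=c_i\,P\,(P_{ii}e_{i^*}-P_{ii^*}e_i)\in V,
\]
where $c_i>0$ is a power of two chosen so that either $a_i=0$ or $1/2\le\|a_i\|\le1$. We have $P_{ii^*}\le\sqrt{P_{ii}P_{i^*i^*}}\le P_{ii}$, and $\ip{a_i}{v}=c_i(P_{ii}v_{i^*}-P_{ii^*}v_i)$ for $v\in V$. Taking $v=Pe_i$ and $v=\one$ gives
\begin{equation}\label{eq:a}
(a_i)_i=0,\qquad\ip{a_i}{\one}\ge0 .
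\end{equation}
The same formula shows that, for $v\in V$ and $i\in J_0$ with a twin,
\begin{equation}\label{eq:twin}
v_i\ge0\ \text{ and }\ \ip{a_i}{v}\ge0\quad\Longrightarrow\quad v_{i^*}\ge0 .
\end{equation}

\medskip\noindent\emph{Step 2: separating the twins.}
Let $\zeta$ be uniform in $\{-1,1\}^m$. By Hoeffding's inequality, $|(P\zeta)_j|>3\sqrt\ell$ has probability at most $m^{-4}$ for each $j$. If $a_i\ne0$, the variable $\ip{a_i}\zeta$ is symmetric, with second moment $\|a_i\|^2$ and fourth moment at most $3\|a_i\|^4$. The Paley--Zygmund inequality, applied to its square, gives
\[
\Pr\bigl[\ip{a_i}\zeta\ge1/4\bigr]\ge\Pr\bigl[\ip{a_i}\zeta\ge\|a_i\|/2\bigr]\ge3/32 .
\]
Let $J_1$ be the set of $i\in J_0$ with $a_i=0$ or $\ip{a_i}\zeta\ge1/5$. Write $\zeta=2\xi-\one$, and apply Lemma~\ref{lem:sample} with $p=1/2$ to the vectors $2Pe_j$ and $2a_i$. Over the resulting sample space, the score
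\[
|J_1|-m\cdot\#\{j:|(P\zeta)_j|>4\sqrt\ell\}
\]
has mean at least $\frac3{32}|J_0|-1\ge m/144$. Choose a point of greatest score. Its score is positive, so its penalty term is zero, and $|J_1|\ge m/144$. By \eqref{eq:a}, the vector $z=\one+P\zeta/\ell\in V$ satisfies
\begin{equation}\label{eq:z}
0.99\le z_j\le1.01\quad(j\in[m]),\qquad
\ip{a_i}{z}\ge\frac1{5\ell}\quad(i\in J_1,\ a_i\ne0).
\end{equation}

\medskip\noindent\emph{Step 3: indices that barely interact.}
Let $W$ consist of the rows of $P$ and the vectors $a_i$ for $i\in J_1$. Call an entry of a vector in $W$ \emph{heavy} if its absolute value exceeds $\delta$, and \emph{light} otherwise. Each vector in $W$ has at most $\delta^{-2}$ heavy entries.

Form a graph on $J_1$. Join distinct $i$ and $k$ if some row of $P$ is heavy at both, or if $(a_i)_k$ or $(a_k)_i$ is heavy. Since $P$ is symmetric, the graph has at most $(\delta^{-4}+\delta^{-2})|J_1|\le2\delta^{-4}|J_1|$ edges.

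Let $p$ be the power of two in $(\delta^4/8,\delta^4/4]$, and let $R_0$ contain each element of $J_1$ independently with probability $p$. If $e(R_0)$ counts the edges inside $R_0$, then
\[
\E\bigl[|R_0|-e(R_0)\bigr]\ge p|J_1|-2p^2\delta^{-4}|J_1|\ge p|J_1|/2 .
\]
For $w\in W$, let $L_w$ be the sum of the squares of the light entries of $w$ in $R_0$. Then $L_w/\delta^2$ is a sum of independent variables in $[0,1]$, with mean at most $p/\delta^2\le1$. The Chernoff bound gives $\Pr[L_w>\eta^2/2]\le e^{2-\ell^2/2}\le m^{-4}$.

Apply Lemma~\ref{lem:sample} to the coefficient vectors of the sums $L_w$, the vectors $e_i$, and the vectors $e_i+e_k$ for the edges $ik$. The last two kinds give integer sums, whose laws are therefore preserved within total variation distance $m^{-4}$. Over the sample space, the score
\[
|R_0|-e(R_0)-m\cdot\#\{w\in W:L_w>\eta^2\}
\]
has mean at least $p|J_1|/2-1\ge m\ell^{-25}$. Take a point of greatest score; again its penalty term is zero. Delete one end of each edge inside $R_0$, and keep exactly $\lceil m\ell^{-25}\rceil$ of the remaining indices. The resulting set $R\subseteq J_1$ has these properties:
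\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item Each row of $P$ has at most one heavy entry in $R$, and its light entries in $R$ form a vector of norm at most $\eta$. For a row $i\in R$, the heavy entry is $P_{ii}$.
\item For $i\in R$ we have $\|(a_i)_R\|\le\eta$. Here we use $(a_i)_i=0$.
\end{enumerate}

By (R1), Lemma~\ref{lem:invert} applies to $P|_R$. We obtain $R'\subseteq R$ with $|R'|\ge|R|/2$ such that $G=P|_{R'}$ satisfies $\|G^{-1}\|\le2^{14}\ell^3$ in operator norm.

\medskip\noindent\emph{Step 4: the exact move.}
For $\xi\in\{0,1\}^{R'}$, define
\[
\sigma_i=\frac{1-4\xi_i}{3}\,z_i\quad(i\in R'),\qquad u=P_{\bullet R'}G^{-1}\sigma,\qquad v=z+u .
\]
Then $v\in V$ and $u_{R'}=\sigma$. For $i\in R'$ we thus have $v_i=0$ if $\xi_i=1$, and $v_i=4z_i/3$ if $\xi_i=0$. It remains to choose $\xi$ so that the other coordinates are nonnegative.

Call $j$ \emph{ordinary} if it is neither in $R'$ nor the twin of an element of $R'$. Ordinary indices exist because $2|R'|<m$. For ordinary $j$, let $i=i(j)\in R'$ maximize $|P_{ji}|$, and put
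\[
\lambda_j=P_{ji}/P_{ii},\qquad\rho_j=P_{R'j}-\lambda_jP_{R'i}.
\]
The $i$th entry of $\rho_j$ is zero, so (R1) and \eqref{eq:ratio} give $\|\rho_j\|\le\eta+\frac54\eta$. Since $P_{iR'}G^{-1}\sigma=\sigma_i$ and $Pa_i=a_i$, we have
\begin{equation}\label{eq:errors}
u_j=\lambda_j\sigma_{i(j)}+\rho_j^TG^{-1}\sigma\quad(j\text{ ordinary}),\qquad
\ip{a_i}{u}=(a_i)_{R'}^TG^{-1}\sigma\quad(i\in R').
\end{equation}
Call $\rho_j^TG^{-1}\sigma$ and $(a_i)_{R'}^TG^{-1}\sigma$ the \emph{error terms}. There are at most $m$ of them. By the bound on $\rho_j$ and (R2), each is a linear form in $\sigma$ whose coefficient vector has norm at most $3\eta\|G^{-1}\|=O(\ell^{-2})$.

Let the $\xi_i$ be independent with mean $1/4$. The $\sigma_i$ are then independent, have mean zero, and satisfy $|\sigma_i|\le1.01$. By Hoeffding's inequality, a given error term exceeds $1/(10\ell)$ in absolute value with probability at most $2e^{-\Omega(\ell^2)}\le m^{-4}$. The error terms are affine functions of $\xi$. Apply Lemma~\ref{lem:sample} to their coefficient vectors and to the vectors $e_i$. Over the sample space, the score
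\[
\sum_{i\in R'}\xi_i-m\cdot\#\Bigl\{\text{error terms of absolute value greater than }\frac1{5\ell}\Bigr\}
\]
has mean at least $|R'|/4-1\ge|R'|/5$. Fix a point of greatest score. Then every error term is at most $1/(5\ell)$ in absolute value, and $v$ has at least $|R'|/5\ge m\ell^{-26}$ zeros.

We already know that $v\ge0$ on $R'$. For $i\in R'$, equations \eqref{eq:z} and \eqref{eq:errors} give $\ip{a_i}{v}\ge0$ when $a_i\neq0$, and this is trivial when $a_i=0$. By \eqref{eq:twin}, $v$ is nonnegative at every twin of an element of $R'$. For ordinary $j$, we have $-1.01\le\sigma_{i(j)}\le0.34$, so \eqref{eq:ratio} gives $\lambda_j\sigma_{i(j)}\ge-0.909$. Hence
\[
v_j\ge0.99-0.909-\frac1{5\ell}>0 .
\]
Thus $v\ge0$ and $v\ne0$.

The computation consists of three uses of Lemma~\ref{lem:sample}, one use of Lemma~\ref{lem:invert}, and a constant number of stages of rational linear algebra and selection. It is therefore in \NC.
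\end{proof}

\section{Non-positive minors and multiple sinks}\label{sec:sinks}

\subsection{From minors to two adjacent sinks}

As in \cite{gs}, we use an edge of the hypercube along which the minor changes sign. We choose $q$ for that edge alone, so no globally nondegenerate vector has to be constructed.

\begin{theorem}\label{thm:13}
From a \textup{(PV1)} witness we can compute, within either bound of Theorem~\ref{thm:main}, a set $\gamma$ with $\CC(\gamma)$ singular, or a vector $q$ with two adjacent strict sinks.
\end{theorem}

\begin{proof}
Find $\beta$ and $\gamma=\beta\cup\{k\}$ as in \eqref{eq:edge}. If $\det M|_\gamma=0$, return $\gamma$. Otherwise let $d=-\CC(\beta)^{-1}M_{\bullet k}$. Then $\CC(\gamma)=\CC(\beta)E$, where $E$ is the identity matrix with column $k$ replaced by $d$. By \eqref{eq:detC},
\[
d_k=\det E=-\det M|_\gamma/\det M|_\beta>0 .
\]
Put $u_k=1$ and $u_j=1+|d_j|$ for $j\ne k$, and let $q=\CC(\gamma)u$. The vector $\CC(\beta)^{-1}q=Eu$ has $k$th entry $d_k>0$, and its other entries are $1+|d_j|+d_j>0$. So $\beta$ and $\gamma$ are both strict sinks.
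\end{proof}

\subsection{From unique sink violations to vectors}

The remaining conversion is the classical subtraction of two complementary solutions; compare \cite{cps} and \cite[Lemma~15]{bw}.

\begin{theorem}\label{thm:32}
A rational \textup{(PV3)} witness can be turned into a \textup{(PV2)} witness within either bound of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
If $\CC(\alpha)$ is singular, use \eqref{eq:detC} and Theorem~\ref{thm:12}. Otherwise compute $u$ and $v$ as in (PV3) and put $x=\Pi_\alpha u-\Pi_\beta v$. Since $\CC(\alpha)=(I-\Pi_\alpha)-M\Pi_\alpha$, and likewise for $\beta$, we have $Mx=(I-\Pi_\alpha)u-(I-\Pi_\beta)v$.

On $\alpha\cap\beta$ the vector $Mx$ vanishes, and outside $\alpha\cup\beta$ the vector $x$ vanishes. The pair $(x_i,(Mx)_i)$ equals $(u_i,-v_i)$ on $\alpha\setminus\beta$ and $(-v_i,u_i)$ on $\beta\setminus\alpha$. So $x_i(Mx)_i\le0$ for all $i$. One of these pairs is nonzero, which forces $x\ne0$.
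\end{proof}

\subsection{The full equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:13} and~\ref{thm:32} lead from (PV1) to (PV3) and from (PV3) to (PV2). We close the cycle with Theorem~\ref{thm:21par} for part (a), and with Theorem~\ref{thm:21seq} for part (b).
\end{proof}

\begin{corollary}
For rational data, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Choose a nonempty set of the three witness types, and consider the problem of finding either a solution of $\mathrm{LCP}(M,q)$ or a witness for $M$ of a chosen type. These seven problems are equivalent under \NC{} reductions.
\item Given a nonnegative diagonal matrix $D$ with $\det(M+D)\le0$, a non-positive principal minor of $M$ can be found in \NC.
\item Given matrices $L\le S\le U$ (entrywise) with $S$ square and singular, we can find in \NC{} matrices $N,N'$ with $N_{ij},N'_{ij}\in\{L_{ij},U_{ij}\}$ and $\det N\cdot\det N'\le0$.
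\end{enumerate}
\end{corollary}

\begin{proof}
For (i), keep the instance and convert the answer. For (ii), Theorem~\ref{thm:12} gives a sign-reversing vector of $M+D$. This vector is also sign-reversing for $M$, so Theorem~\ref{thm:21par} applies. For (iii), compute a nonzero $x\in\ker S$. Let $(A_{ij},B_{ij})$ be $(L_{ij},U_{ij})$ if $x_j\ge0$, and $(U_{ij},L_{ij})$ otherwise. Then $Ax\le Sx=0\le Bx$, and Theorem~\ref{thm:21par} applies again.
\end{proof}

\end{document}
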